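\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\title{The log-Sobolev constant of smoothed subgaussian sums\\ in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

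\begin{document}
\maketitle

\begin{abstract}
Let $\nu_n$ be the law of the standardized sum of $n$ independent copies of a centered $1$-subgaussian vector in $\R^d$, and let $\gamma_\eps=N(0,\eps I)$. We assume no density, convexity or functional inequality for the summands. For $n\ge C\sqrt d$, we show that the log-Sobolev constant of $\nu_n*\gamma_1$ equals $1+q/n$ up to universal factors, where $q$ is the best constant in the Hanson--Wright inequality for one summand. The order $\sqrt d$ cannot be lowered. In the worst case, order $d$ summands are necessary and sufficient for a dimension-free bound. When $\eps\le1$ and $n\eps/(\sqrt d+q)\to\infty$, exponentials of linear functions attain the log-Sobolev constant of $\nu_n*\gamma_\eps$ up to an error $o(1)$. This proves a corrected and smoothed form of a conjecture of Courtade and Wang.
\end{abstract}

\section{Introduction}

\subsection{Background}

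We write $\cP(\R^d)$ for the probability measures on $\R^d$ and $\gamma_t$ for $N(0,tI)$. The letters $c,C$ denote positive universal constants whose values may change.

\begin{definition}
The \emph{log-Sobolev constant} $C_{LS}(\mu)\in[0,\infty]$ of $\mu\in\cP(\R^d)$ is the least $L$ such that every smooth compactly supported $f$ satisfies
\[
\Ent_\mu(f^2):=\int f^2\log\frac{f^2}{\int f^2\,d\mu}\,d\mu\le 2L\int|\nabla f|^2\,d\mu .
\]
\end{definition}

This constant scales like a variance and dominates the Poincar\'e constant $C_P(\mu)$. Gross' inequality states that $C_{LS}(\gamma_t)=t$; see \cite{BGL} for these facts. By Herbst's argument, a measure with finite log-Sobolev constant belongs, after centering and scaling, to the subgaussian class
\[
\cS_d=\Big\{\mu\in\cP(\R^d):\ \int e^{\langle\theta,x\rangle}\,d\mu(x)\le e^{|\theta|^2/2}\ \text{ for all }\theta\in\R^d\Big\}.
\]
Membership of $\cS_d$ concerns only linear functions and is much weaker than a log-Sobolev inequality. Convexity closes the gap. Bizeul \cite{Biz} conjectured that $C_{LS}(\mu)\le C$ for log-concave $\mu\in\cS_d$, and a proof has recently been announced \cite{OAI}.

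This paper asks to what extent independence can play the role of convexity. Let $\nu_n$ be the law of $n^{-1/2}(X_1+\dots+X_n)$, where the $X_i$ are i.i.d.\ with law $\mu$. Since $\nu_n$ may be discrete, some smoothing is needed. Courtade and Wang \cite{CW} proved that $C_{LS}$ is fractionally subadditive under convolution, and deduced that one Gaussian perturbation can be shared by all the summands:
\begin{equation}\label{eq:CW}
C_{LS}(\nu_n*\gamma_{t/n})\le C_{LS}(\mu*\gamma_t).
\end{equation}
They also showed that $C_{LS}(\nu_n)$ is non-increasing. For isotropic $\mu$ with $C_{LS}(\mu)<\infty$, they conjectured that it tends to $1$. Their inequalities show that summation preserves a log-Sobolev inequality. We determine how many summands it takes to produce a dimension-free one, and which property of $\mu$ governs the answer.

\subsection{Main results}

Two parameters of $\mu$ will appear, one quadratic and one linear. For a random vector $X$ and a symmetric matrix $B$, put
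\[
Q_B(X)=\langle X,BX\rangle-\EE\langle X,BX\rangle .
\]
Let $\mu_\theta\propto e^{\langle\theta,x\rangle}\mu$ denote the exponential tilts of $\mu$, and let $D$ denote relative entropy.

\begin{definition}
Let $X\sim\mu\in\cS_d$. The \emph{Hanson--Wright constant} $q(\mu)$ is the least $q$ such that
\begin{equation}\label{eq:q}
\log\EE e^{Q_B(X)}\le q\|B\|_{\HS}^2\quad\text{for all symmetric $B$ with }\|B\|_{\op}\le 1/8 .
\end{equation}
For any $\mu$ with an everywhere finite Laplace transform, set
\[
\kappa(\mu)=\sup_{\theta\ne0}\frac{2D(\mu_\theta\|\mu)}{|\theta|^2}.
\]
\end{definition}

Every $\mu\in\cS_d$ satisfies $q(\mu)\le Cd$ (Lemma~\ref{lem:q}). If the coordinates of $X$ are independent, then $q(\mu)\le C$ by that lemma and the Hanson--Wright inequality \cite{RV}. The number $\kappa(\mu)$ is the best log-Sobolev constant for the test functions $f^2=e^{\langle\theta,x\rangle}$. Relative entropies of tilts add under convolution, so
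\begin{equation}\label{eq:kappa}
C_{LS}(\nu_n*\gamma_\eps)\ge\kappa(\nu_n*\gamma_\eps)=\kappa(\mu)+\eps,\qquad \eps\ge0 .
\end{equation}

In the theorems below, $C_0\ge1$ is a sufficiently large universal constant. The basic estimate allows summands with different laws.

\begin{theorem}\label{thm:upper}
Let $\mu_1,\dots,\mu_n\in\cS_d$ and $t\ge C_0\sqrt d$. Then
\[
C_{LS}(\mu_1*\dots*\mu_n*\gamma_t)\le C\Big(t+n+\frac1t\sum_{i=1}^nq(\mu_i)\Big).
\]
\end{theorem}

For standardized i.i.d.\ sums with unit noise, this bound has the right order for every law $\mu$.

\begin{theorem}\label{thm:two}
If $\mu\in\cS_d$ and $n\ge C_0\sqrt d$, then
\[
c\Big(1+\frac{q(\mu)}n\Big)\le C_{LS}(\nu_n*\gamma_1)\le C\Big(1+\frac{q(\mu)}n\Big).
\]
The order $\sqrt d$ is optimal: for each $d$ there is $\mu\in\cS_d$ with $q(\mu)\le C$ and $C_{LS}(\nu_n*\gamma_1)\ge cd/n^2$ for all $n$.
\end{theorem}

The worst case over $\cS_d$ can be found on both sides of this threshold.

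\begin{theorem}\label{thm:worst}
For all $d\ge1$, $t\ge C_0$ and $n\ge C_0$,
\begin{align}
c\,t\,e^{cd/t^2}&\le\sup_{\mu\in\cS_d}C_{LS}(\mu*\gamma_t)\le C\,t\,e^{Cd/t^2},\label{eq:worst1}\\
c\Big(1+\frac dn\Big)e^{cd/n^2}&\le\sup_{\mu\in\cS_d}C_{LS}(\nu_n*\gamma_1)\le C\Big(1+\frac dn\Big)e^{Cd/n^2}.\label{eq:worstn}
\end{align}
\end{theorem}

Thus there are two transitions. The exponential factor disappears when $n$ reaches order $\sqrt d$, and the constant becomes dimension-free when $n$ reaches order $d$. The last result identifies the limit in the central limit theorem, with an error bound in which the dimension enters only through $\sqrt d+q(\mu)$.

\begin{theorem}\label{thm:limit}
Let $\mu\in\cS_d$, $0<\eps\le1$ and $n\eps\ge4C_0(\sqrt d+q(\mu))$. Then
\[
0\le C_{LS}(\nu_n*\gamma_\eps)-\kappa(\mu)-\eps\le C\bigg(\frac{\sqrt d+q(\mu)}{n\eps}\bigg)^{1/5}.
\]
\end{theorem}

\begin{remark}
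By scaling, every fixed centered subgaussian law $\mu$ satisfies
\[
C_{LS}(\nu_n*\gamma_{\eps_n})\to\kappa(\mu)\qquad\text{whenever $\eps_n\to0$ and $n\eps_n\to\infty$.}
\]
If $\mu$ is not subgaussian, all of these log-Sobolev constants are infinite.
\end{remark}

\subsection{Discussion and related work}

The limit $1$ conjectured in \cite{CW} has to be corrected, because \eqref{eq:kappa} also holds without noise. An isotropic subgaussian law on $\R$ with third moment $m_3\neq0$ has
\[
D(\mu_\theta\|\mu)=\theta^2/2+m_3\theta^3/3+O(\theta^4),
\]
and so $C_{LS}(\nu_n)\ge\kappa(\mu)>1$ for all $n$. Theorem~\ref{thm:limit} shows that $\kappa(\mu)$ is the true limit once slightly more noise is added than in \eqref{eq:CW}. It does not require $C_{LS}(\mu)<\infty$. The example considered in \cite{CW} shows that this extra noise is needed.

\begin{example}
Let $\mu$ be the Rademacher law. Then $D(\mu_\theta\|\mu)=\int_0^\theta s\cosh^{-2}(s)\,ds$, so $\kappa(\mu)=1$. For $C\le t\le n$,
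\[
\frac1{1-e^{-\pi^2t}}\le C_{LS}(\nu_n*\gamma_{t/n})\le1+\frac tn+Ct^{-1/5}.
\]
The upper bound is Theorem~\ref{thm:limit}. The lower bound holds for every $t>0$. To see it, let $U\sim\mu^{*n}$ and $Z\sim\gamma_t$ be independent, and set
\[
f(y)=y-\pi^{-1}e^{-\pi^2t/2}\sin(\pi(y-n)).
\]
Since $U-n$ is even, $f(U+Z)-U$ depends only on $Z$. Hence $\Var f(U+Z)\ge n$, while $\EE f'(U+Z)^2\le1-e^{-\pi^2t}$.
\end{example}

Log-Sobolev inequalities for Gaussian convolutions were studied in \cite{Zim,WW,BGMZ,CCN}. The closest earlier result is due to Chen, Chewi and Niles-Weed \cite[Theorem 2]{CCN}. On $\cS_d$ it gives $C_{LS}(\mu*\gamma_t)\le Cte^{Cd/t}$ for $t\ge C$, which is $O(t)$ once $t$ is of order $d$. By \eqref{eq:worst1}, the correct exponent is $d/t^2$ and the correct noise level is $\sqrt d$. Combining \cite{CCN} with \eqref{eq:CW} gives a bound of order $d$ for $C_{LS}(\nu_n*\gamma_1)$ when $n\ge Cd$, whereas \eqref{eq:worstn} gives a universal constant. Some lower bound on $t$ is necessary, since a subgaussian law smoothed with too little noise may satisfy no log-Sobolev inequality \cite{BJPR}.

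The scale $\sqrt d$ has appeared before for log-concave measures. It occurs in Bizeul's bound $C_{LS}(\mu)\le C\sqrt d$ \cite{Biz}, and in a second moment calculation of Li and Zadik \cite{LZ}, who improve that bound to $Cd^{1/4}$. Both arguments use convexity to obtain the log-Sobolev inequality. The limit $\kappa(\mu)$ is the Polyak--\L ojasiewicz constant of the Cram\'er transform of $\mu$. Limits of this type are known for Gibbs measures at low temperature \cite{CS} and for mean-field systems \cite{DGR}.

The main new step here is Proposition~\ref{prop:structure}. It says that, under noise of variance at least $C\sqrt d$, Lipschitz functions see an arbitrary subgaussian vector as a centered Gaussian vector with a bounded \emph{random covariance}, up to a dimension-free error. The constant $q(\mu)$ measures the fluctuations of this covariance. We construct the covariance from van Handel's form of Talagrand's subgaussian comparison theorem \cite{vH}, using a decomposition of the Gaussian measure due to Hua, Song and Tudose \cite{HST}.

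We prove no upper bound for the unsmoothed measures $\nu_n$. We also do not claim that the exponent $1/5$ is optimal, or that the dependence on $\eps$ is optimal when $\eps\to0$ and $d\to\infty$ together.

\section{Proofs}

The proof of Theorem~\ref{thm:upper} has three steps. We first obtain concentration for smoothed Lipschitz functions of one summand. This gives a log-Sobolev inequality for any block of summands whose fluctuations are dominated by the noise. Subadditivity then joins the blocks. Besides classical Gaussian and log-Sobolev inequalities, we use two results from the literature.

\begin{proposition}[Courtade--Wang {\cite[Theorem 1.2]{CW}}]\label{prop:CW}
For $\omega_1,\dots,\omega_N\in\cP(\R^d)$ and $t>0$,
\[
C_{LS}(\omega_1*\dots*\omega_N*\gamma_t)\le\sum_{k=1}^NC_{LS}(\omega_k*\gamma_t).
\]
\end{proposition}

This is their theorem for the cover of the $N+1$ factors by the pairs $\{\omega_k,\gamma_t\}$.

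\begin{proposition}[van Handel \cite{vH}]\label{prop:vH}
There is a universal $K\ge1$ such that $\EE F(2X)\le\int F\,d\gamma_K$ whenever $X\sim\mu\in\cS_d$ and $F:\R^d\to\R$ is convex.
\end{proposition}

The factor $2$ is included for convenience and affects only the value of $K$, which is fixed from now on.

A real random variable $\xi$ is \emph{$v$-subgaussian} if $\EE e^{\lambda(\xi-\EE\xi)}\le e^{v\lambda^2/2}$ for all $\lambda$. Up to a universal factor in $v$, this is equivalent to the existence of $m\in\R$ with $\|\xi-m\|_p\le\sqrt{pv}$ for all $p\ge2$. Every $1$-Lipschitz function is $t$-subgaussian under $\gamma_t$.

If $\EE e^{\langle\theta,Y\rangle}\le e^{v|\theta|^2/2}$ for all $\theta$, then integrating over $\theta\sim N(0,2M)$ gives
\begin{equation}\label{eq:quad}
\EE e^{\langle Y,MY\rangle}\le\det(I-2vM)^{-1/2}\le e^{2v\Tr M},\qquad 0\preceq M\preceq \frac I{4v}.
\end{equation}

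Let $P_tf(x)=\int f(x+z)\,d\gamma_t(z)$. Parseval's identity for Hermite expansions reads $P_t(g^2)=\sum_{k\ge0}\frac{t^k}{k!}\|\nabla^kP_tg\|_{\HS}^2$. Applying it to the partial derivatives of a $1$-Lipschitz $f$ gives the pointwise bounds
\begin{equation}\label{eq:deriv}
\|\nabla^{k+1}P_tf\|_{\HS}^2\le k!\,t^{-k},\qquad k\ge0 .
\end{equation}

\subsection{The random covariance}

For finitely supported measures, the following construction is that of Hua, Song and Tudose \cite{HST}. We include a proof of the form we need.

\begin{lemma}\label{lem:decomp}
For each $\mu\in\cS_d$ there is a random probability measure $\Pi$ on $\R^d$ such that $\EE\Pi=\gamma_K$, $C_P(\Pi)\le K$ almost surely, and the mean of $\Pi$ has law $\mu$.
\end{lemma}

\begin{proof}
Suppose first that $\mu=\sum_jp_j\delta_{x_j}$ has finite support, with all $p_j>0$. For a tuple $\ell=(\ell_j)$ of affine functions, put
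\[
H(\ell)=\int\log\Big(\sum_jp_je^{\ell_j}\Big)d\gamma_K-\sum_jp_j\ell_j(x_j).
\]
Both $\mu$ and $\gamma_K$ are centered, so adding the same affine function to every $\ell_j$ leaves $H$ unchanged. We may therefore minimize $H$ over the subspace where $\sum_jp_j\ell_j=0$. On this subspace the function $N(\ell)=\int\max_j\ell_j\,d\gamma_K$ is continuous, positively homogeneous, and positive away from $0$. Since $\sum_jp_j\ell_j(0)=0$, Proposition~\ref{prop:vH} gives
\[
\sum_jp_j\ell_j(x_j)=\frac12\sum_jp_j\ell_j(2x_j)\le\frac12N(\ell).
\]
Hence $H\ge N/2+\log\min_jp_j$, and $H$ attains its minimum. At a minimizer, the first-order conditions say that
\[
\pi_j=\frac{e^{\ell_j}}{\sum_kp_ke^{\ell_k}}\,\gamma_K
\]
has mass $1$ and mean $x_j$. Its density with respect to $\gamma_K$ is log-concave, so $C_P(\pi_j)\le K$ by the Bakry--\'Emery criterion. Take $\Pi=\pi_j$ with probability $p_j$.

In general, approximate $X\sim\mu$ by its conditional expectations on finite partitions. Their laws lie in $\cS_d$ by Jensen's inequality. Consider the set of pairs $(x,\pi)$ such that $C_P(\pi)\le K$ and $\pi$ has mean $x$. Every such $\pi$ has total variance at most $Kd$. Thus the set is closed in $\R^d\times\cP(\R^d)$ with the weak topology, and its part with $|x|\le R$ is compact for each $R$. The laws of the approximating pairs are therefore tight, and any weak limit has the required properties.
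\end{proof}

Given $\mu\in\cS_d$, let $X$ be the mean of $\Pi$ and let $G$ have conditional law $\Pi$. Thus $X\sim\mu$ and $G\sim\gamma_K$. Define
\[
\Gamma=KI-\Cov(\Pi).
\]
The Poincar\'e inequality for $\Pi$ gives $0\preceq\Gamma\preceq KI$. Since $\EE[GG^T|\Pi]=XX^T+KI-\Gamma$, we have $\EE\Gamma=\Cov(\mu)$ and
\begin{equation}\label{eq:identity}
Q_B(X)=\langle\Gamma-\EE\Gamma,B\rangle+R_B,\qquad R_B:=\EE[Q_B(G)|\Pi].
\end{equation}
By Jensen's inequality and the bound $-\frac12\log(1-2x)-x\le2x^2$ for $|x|\le\frac14$,
\begin{equation}\label{eq:R}
\log\EE e^{R_B}\le2K^2\|B\|_{\HS}^2\qquad\text{if }\|B\|_{\op}\le\frac1{4K}.
\end{equation}

\begin{lemma}\label{lem:q}
Let $\mu\in\cS_d$ and $q=q(\mu)$. For $0<a\le1/8$, let $q_a$ be the best constant in \eqref{eq:q} when $B$ is restricted to $\|B\|_{\op}\le a$. Then:
\begin{enumerate}
\item[(a)] $q\le2q_a+6/a$;
\item[(b)] $q\le Cd$;
\item[(c)] $\langle\Gamma,B\rangle$ is $C(1+q)\|B\|_{\HS}^2$-subgaussian for every symmetric $B$.
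\end{enumerate}
\end{lemma}

\begin{proof}
To \emph{split $B$ at level $r$} means to write $B=B'+B''$, where $B'$ keeps the eigenvalues of modulus at most $r$ and $B''$ keeps the others. Then $\Tr|B''|\le\|B\|_{\HS}^2/r$.

(a) Let $\|B\|_{\op}\le1/8$ and split it at level $a/2$. By \eqref{eq:quad} and $\Cov(\mu)\preceq I$, we have $\log\EE e^{2Q_{B''}(X)}\le6\Tr|B''|$. The Cauchy--Schwarz inequality gives
\[
\log\EE e^{Q_B(X)}\le2q_a\|B'\|_{\HS}^2+3\Tr|B''|\le(2q_a+6/a)\|B\|_{\HS}^2 .
\]

(b) We have $|\langle\Gamma,B\rangle|\le K\sqrt d\,\|B\|_{\HS}$. Hoeffding's lemma, \eqref{eq:identity}, \eqref{eq:R} and Cauchy--Schwarz give $q_a\le Cd$ for $a=1/(8K)$. Now apply (a).

(c) Split $B$ at level $1/(16K)$. By \eqref{eq:identity},
\[
\langle\Gamma-\EE\Gamma,B\rangle\le K\Tr|B''|+Q_{B'}(X)-R_{B'}.
\]
Cauchy--Schwarz, \eqref{eq:q} and \eqref{eq:R} give $\log\EE e^{\langle\Gamma-\EE\Gamma,B\rangle}\le(20K^2+2q)\|B\|_{\HS}^2$. This holds for all symmetric $B$, which proves (c).
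\end{proof}

\begin{proposition}\label{prop:structure}
Let $\mu\in\cS_d$ and let $f:\R^d\to\R$ be $1$-Lipschitz.
\begin{enumerate}
\item[(a)] For every $t>0$, almost surely $\big|P_tf(X)-\EE[P_tf(G)|\Pi]\big|\le K\sqrt{d/t}$.
\item[(b)] If $t\ge4K\sqrt d$, then for every $p\ge2$,
\[
\Big\|P_tf(X)-\int f\,dN(0,tI+\Gamma)\Big\|_p\le C\sqrt p .
\]
\item[(c)] If $t\ge4K\sqrt d$, then $P_tf(X)$ is $C(1+q(\mu)/t)$-subgaussian.
\end{enumerate}
\end{proposition}

\begin{proof}
Condition on $\Pi$ and put $W=G-X$. This vector is centered, has Poincar\'e constant at most $K$, and satisfies $\EE|W|^2\le Kd$. As in \cite{CFP}, the Cauchy--Schwarz and Poincar\'e inequalities give
\begin{equation}\label{eq:stein}
|\EE\langle W,v(W)\rangle|\le K\sqrt d\,\big(\EE\|\nabla v(W)\|_{\HS}^2\big)^{1/2}
\end{equation}
for every smooth Lipschitz vector field $v$.

(a) The difference in question is, up to sign, $\int_0^1\EE\langle W,\nabla P_tf(X+rW)\rangle\,dr$. Apply \eqref{eq:stein} and \eqref{eq:deriv} with $k=1$.

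(b) Set $s=t-K\ge3t/4$. Still conditionally on $\Pi$, define
\[
F(x)=\int f(x+z)\,dN(0,sI+\Gamma)(z).
\]
Let $W'$ be an independent centered Gaussian vector with the same covariance $KI-\Gamma$ as $W$. Then
\[
\EE F(X+W')=P_tf(X),\qquad \EE F(X+W)=\EE F(G).
\]
We interpolate between these two quantities. For $0<r<1$, let
\[
v_r(w)=\EE\nabla F(X+\sqrt r\,w+\sqrt{1-r}\,W'),\qquad H_r=\EE\nabla v_r(W).
\]
Gaussian integration by parts in $W'$ and the equality of the covariances give
\[
\frac d{dr}\EE F(X+\sqrt r\,W+\sqrt{1-r}\,W')=\frac1{2\sqrt r}\,\EE\langle W,v_r(W)-H_rW\rangle .
\]
The function $F$ is the image of a $1$-Lipschitz function under $P_s$. A second use of the Poincar\'e inequality, together with \eqref{eq:deriv} for $k=2$, therefore yields
\[
\EE\|\nabla v_r(W)-H_r\|_{\HS}^2\le K\,\EE\|\nabla^2v_r(W)\|_{\HS}^2\le2Kr^2/s^2 .
\]
Apply \eqref{eq:stein} to the field $v_r(w)-H_rw$ and integrate over $r$. Restoring the conditioning in the notation, we obtain
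\begin{equation}\label{eq:step1}
\big|P_tf(X)-\EE[F(G)|\Pi]\big|\le C\sqrt d/s\le C .
\end{equation}

The function $F$ depends on $\Gamma$, which need not be independent of $G$. We bound the fluctuation of $F(G)$ by a quantity that does not involve $\Gamma$. Write $\psi(M)=\int f\,dN(0,tI+M)$, and let $k_\Gamma$ be the density of $N(0,sI+\Gamma)$ with respect to $\gamma_s$. Since $\|\Gamma\|_{\HS}\le K\sqrt d\le s/3$,
\[
\int k_\Gamma^2\,d\gamma_s=\det(I-\Gamma^2/s^2)^{-1/2}\le2 .
\]
Consequently
\[
|F(G)-\psi(\Gamma)|=\Big|\int\big(f(G+z)-P_Kf(z)\big)k_\Gamma(z)\,d\gamma_s(z)\Big|\le\sqrt2\,\Xi,
\]
where
\[
\Xi^2=\int\big(f(G+z)-P_Kf(z)\big)^2\,d\gamma_s(z).
\]
Unconditionally $G\sim\gamma_K$, so $f(G+z)-P_Kf(z)$ is centered and $K$-subgaussian for each $z$. Minkowski's inequality in $L^{p/2}$ gives $\|\Xi\|_p\le C\sqrt p$. Taking conditional expectations given $\Pi$ and using \eqref{eq:step1} proves (b).

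(c) By (b), it remains to estimate the fluctuations of $\psi(\Gamma)$. Let $M$ be symmetric with $\|M\|_{\HS}\le t/4$. The formula for the Gaussian density shows that $\lambda\mapsto\psi(\lambda M)$ extends holomorphically to $|\lambda|<2$. The heat equation identifies its Taylor coefficients:
\[
\psi(M)=\sum_{j\ge0}\langle T_j,M^{\otimes j}\rangle,\qquad T_j=\frac{\nabla^{2j}P_tf(0)}{2^jj!}.
\]
By \eqref{eq:deriv} and $(2j)!\le4^j(j!)^2$, we have $\|T_j\|_{\HS}\le t^{1/2-j}$ for $j\ge1$.

Write $T_j[M]$ for the contraction of $T_j$ with $M$ in two indices. The tensor $T_j$ is symmetric, and both $\Gamma$ and $\EE\Gamma$ have Hilbert--Schmidt norm at most $t/4$. Replacing $\Gamma$ by $\EE\Gamma$ one factor at a time gives
\[
|\psi(\Gamma)-\psi(\EE\Gamma)|\le\sum_{j\ge1}j\,(t/4)^{j-1}\,\big\|T_j[\Gamma-\EE\Gamma]\big\|_{\HS}.
\]
Each entry of $T_j[\Gamma-\EE\Gamma]$ is a linear function of $\Gamma-\EE\Gamma$. By Lemma~\ref{lem:q}(c) and Minkowski's inequality in $L^{p/2}$, the $L^p$ norm of $\|T_j[\Gamma-\EE\Gamma]\|_{\HS}$ is at most $C\sqrt{p(1+q(\mu))}\,\|T_j\|_{\HS}$. Summing over $j$,
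\[
\|\psi(\Gamma)-\psi(\EE\Gamma)\|_p\le C\sqrt{p(1+q(\mu))/t}.
\]
Together with (b), this proves (c).
\end{proof}

\subsection{The upper bound}

E.~Milman \cite{Mil} showed that concentration implies isoperimetry under a convexity assumption. In the next lemma, Gaussian noise takes the place of convexity. The tools are those of Bakry and Ledoux \cite{BL}.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\cI=\varphi\circ\Phi^{-1}$. Write $\nu^+$ for the outer Minkowski boundary measure. We use the standard fact that if an absolutely continuous $\nu$ satisfies $\nu^+(\Omega)\ge\lambda\,\cI(\nu(\Omega))$ for all Borel sets $\Omega$, then $C_{LS}(\nu)\le\lambda^{-2}$ \cite{BL,BM}.

\begin{lemma}\label{lem:smooth}
Let $\omega\in\cP(\R^d)$, $t>0$ and $A\ge2$. Suppose that for each $1$-Lipschitz $f$ there is $m\in\R$ with
\[
\omega(|f-m|>r)\le Ae^{-8r^2/t}\qquad\text{for all }r\ge0 .
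\]
Then $C_{LS}(\omega*\gamma_t)\le CA^4t$.
\end{lemma}

\begin{proof}
By scaling, take $t=1$. Let $\nu=\omega*\gamma_1$, and let $\Omega$ be a Borel set with $0<\nu(\Omega)<1$. The function $F=\Phi^{-1}(P_1\mathbf 1_\Omega)$ is $1$-Lipschitz \cite{BL}. By Gaussian isoperimetry, the $r$-neighbourhood $\Omega_r$ satisfies $P_1\mathbf 1_{\Omega_r}\ge\Phi(F+r)$. Integrating against $\omega$ and letting $r\to0$ gives
\[
\nu(\Omega)=a:=\int\Phi(F)\,d\omega,\qquad \nu^+(\Omega)\ge b:=\int\varphi(F)\,d\omega .
\]
It suffices to prove $\cI(a)\le CA^2b$.

Let $-y$ be the number $m$ associated with $F$. Replacing $F$ by $-F$ changes neither $b$ nor $\cI(a)$, so we may assume $y\ge0$. Put $r_0=(\frac18\log(2A))^{1/2}$. Then $|F+y|\le r_0$ with probability at least $1/2$, and hence
\[
b\ge\tfrac12\varphi(y+r_0)\ge cA^{-1/8}e^{-y^2},\qquad a\ge\tfrac12\Phi(-y-r_0).
\]
If $y\le1$, the first bound suffices because $\cI\le1$. Suppose $y>1$. On the set $\{F\le-y/2\}$ we have $\Phi(F)\le2\varphi(F)/y$, so
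\[
a\le\frac{2b}y+Ae^{-2y^2}\le\frac{CA^{9/8}b}y .
\]
Finally, the lower bound on $a$ gives
\[
\cI(a)\le Ca\sqrt{\log(e/a)}\le Ca(y+r_0)\le CA^2b. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $s=t/65$. Let $v_i=C(1+q(\mu_i)/s)$ be the constant given by Proposition~\ref{prop:structure}(c) for $\mu_i$ at noise level $s$. If $C_0$ is large enough, then $s\ge4K\sqrt d$, and $v_i\le s/2$ by Lemma~\ref{lem:q}(b). Partition $\{1,\dots,n\}$ into consecutive blocks, closing a block as soon as its sum of $v_i$ exceeds $s/2$. Every block has sum at most $s$, and the number of blocks is
\[
N\le1+\frac2s\sum_{i=1}^nv_i .
\]

Fix a block $S$, and let $\mu_S$ be the convolution of its measures. Let $X_i\sim\mu_i$ and $Z\sim\gamma_s$ be independent, and let $f$ be $1$-Lipschitz. Consider the Doob martingale of $f(\sum_{i\in S}X_i+Z)$ that reveals the $X_i$ in order and $Z$ last. Given the past, the increment due to $X_i$ is $P_sf_i(X_i)$ minus its mean, where $f_i$ is an average of translates of $f$. This increment is $v_i$-subgaussian, and the last increment is $s$-subgaussian. Hence $f$ is $2s$-subgaussian under $\mu_S*\gamma_s$.

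Lemma~\ref{lem:smooth}, with $A=2$ and additional noise $64s$, now gives $C_{LS}(\mu_S*\gamma_t)\le Ct$. By Proposition~\ref{prop:CW},
\[
C_{LS}(\mu_1*\dots*\mu_n*\gamma_t)\le CNt\le C\Big(t+\sum_{i=1}^nv_i\Big). \qedhere
\]
\end{proof}

\subsection{Matching bounds}

For the lower bound we use an inequality of Bobkov and G\"otze \cite[Theorem 2.1]{BG}. If the law of $Y$ has log-Sobolev constant at most $L$, then every smooth integrable $F$ satisfies
\begin{equation}\label{eq:BG}
\EE e^{F(Y)-\EE F(Y)}\le\EE e^{L|\nabla F(Y)|^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $L=C_{LS}(\mu^{*n}*\gamma_n)=nC_{LS}(\nu_n*\gamma_1)$. Theorem~\ref{thm:upper} with $t=n$ gives $L\le C(n+q(\mu))$, and \eqref{eq:kappa} gives $L\ge n$. We show that $q(\mu)\le200L$.

Let $U=X_1+\dots+X_n$ and $Y=U+Z$, where $Z\sim\gamma_n$ is independent. Put $w=\sqrt{Ln}$, so that $n\le w\le L$, and suppose $\|B\|_{\op}\le1/(6w)$. Jensen's inequality in $Z$, followed by \eqref{eq:BG} and \eqref{eq:quad}, gives
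\begin{equation}\label{eq:full}
\EE e^{Q_B(U)}\le\EE e^{Q_B(Y)}\le\EE e^{4L|BY|^2}\le e^{16w^2\|B\|_{\HS}^2}.
\end{equation}
Write $Q_B(U)=\sum_iQ_B(X_i)+O$, where $O=\sum_{i\ne j}\langle X_i,BX_j\rangle$. We bound $O$ by the usual decoupling argument \cite{RV}. If $S$ is a uniform random subset of $\{1,\dots,n\}$ and $U_S=\sum_{i\in S}X_i$, then $O=4\EE_S\langle BU_S,U_{S^c}\rangle$. Apply Jensen's inequality, integrate out $U_{S^c}$, and use \eqref{eq:quad} to get
\begin{equation}\label{eq:off}
\EE e^{-O}\le\EE e^{8n|BU_S|^2}\le e^{16n^2\|B\|_{\HS}^2}.
\end{equation}
By independence and Cauchy--Schwarz, \eqref{eq:full} and \eqref{eq:off} imply
\[
n\log\EE e^{Q_{B/2}(X_1)}\le16w^2\|B\|_{\HS}^2=64nL\|B/2\|_{\HS}^2 .
\]
Thus $q_a\le64L$ for $a=1/(12w)$. Lemma~\ref{lem:q}(a) gives $q(\mu)\le128L+72w\le200L$.

For the optimality statement, let $V\in\R^d$ have independent coordinates equal to $2/3$ with probability $1/3$ and to $-1/3$ otherwise. They are centered, with third moment $2/27$. Let $\mu$ be the law of $X=\sigma V$, where $\sigma$ is a single independent uniform sign. Then $\mu\in\cS_d$ by Hoeffding's lemma. Since $Q_B(X)=Q_B(V)$, the Hanson--Wright inequality \cite{RV} gives $q_a\le C$ for a universal $a$. Hence $q(\mu)\le C$ by Lemma~\ref{lem:q}(a).

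Let $Y\sim\nu_n*\gamma_1$ be built from summands with signs $\sigma_1,\dots,\sigma_n$, and take $F(y)=\sum_{j=1}^dy_j^3$. Then
\[
\EE[F(Y)|\sigma_1,\dots,\sigma_n]=\frac{2d}{27n^{3/2}}\sum_{i=1}^n\sigma_i .
\]
So $\Var F(Y)\ge cd^2/n^2$, while $\EE|\nabla F(Y)|^2=9d\,\EE Y_1^4\le Cd$. Therefore $C_{LS}(\nu_n*\gamma_1)\ge C_P(\nu_n*\gamma_1)\ge cd/n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
We begin with the upper bounds. Let $s=t/65$, which is at least $K$ if $C_0$ is large. Let $f$ be $1$-Lipschitz and let $Z\sim\gamma_s$ be independent of $\Pi$. The variable $\EE[P_sf(G)|\Pi]$ is $K$-subgaussian by Jensen's inequality. Given $\Pi$, the variable $f(X+Z)-P_sf(X)$ is centered and $s$-subgaussian. Their sum is thus $2s$-subgaussian. By Proposition~\ref{prop:structure}(a), it differs from $f(X+Z)$ by at most $R=K\sqrt{d/s}$. If $m$ is the mean of this sum, then
\[
\PP(|f(X+Z)-m|>r)\le2e^{-(r-R)_+^2/(4s)}\le2e^{R^2/(4s)}e^{-r^2/(8s)} .
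\]
Lemma~\ref{lem:smooth}, with additional noise $64s$, proves the upper bound in \eqref{eq:worst1}.

For $n\ge C_0\sqrt d$, the upper bound in \eqref{eq:worstn} follows from Theorem~\ref{thm:two} and Lemma~\ref{lem:q}(b). For $C_0\le n<C_0\sqrt d$, combine \eqref{eq:CW} and \eqref{eq:worst1} at $t=n$, and use $n\le C_0^2d/n$.

For the lower bounds, take $\mu=\frac12(\delta_0+\gamma_1)\in\cS_d$. We claim that for all $n\ge1$ and $t>0$,
\begin{equation}\label{eq:shell}
C_P(\mu^{*n}*\gamma_t)\ge c\,\frac{nd}v\,e^{cd/v^2},\qquad v=n+t .
\end{equation}
The measure $\mu^{*n}*\gamma_t$ is the law of $Y=\sqrt{t+k}\,Z$, where $Z\sim\gamma_1$ and $k\sim\mathrm{Bin}(n,\frac12)$ are independent. We have $\Var|Y|^2\ge nd^2/4$ and $\EE|2Y|^2\le4dv$. The test function $|y|^2$ therefore proves \eqref{eq:shell} when $d/v^2$ is bounded by a universal constant.

Now suppose $d/v^2$ is large. The radii $r_j=\sqrt{d(t+j)}$, $0\le j\le n$, are separated by at least $\Delta=\frac12\sqrt{d/v}$. Choose a radial $(3/\Delta)$-Lipschitz function $F$ that equals $j$ on the shell $\{y:\,||y|-r_j|<\Delta/3\}$ for each $j$. By concentration of $|Z|$ around $\sqrt d$, the conditional probability given $k$ that $Y$ misses the $k$th shell is at most $2e^{-cd/v^2}\le\frac12$. Hence
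\[
\Var F(Y)\ge\frac12\Var k=\frac n8,\qquad \EE|\nabla F(Y)|^2\le\frac{18}{\Delta^2}e^{-cd/v^2}.
\]
This proves \eqref{eq:shell}. Both lower bounds follow from \eqref{eq:shell} and $C_{LS}(\mu^{*n}*\gamma_t)\ge t$, by taking $n=1$ and $t=n$ respectively.
\end{proof}

\subsection{The limit}

It remains to remove the universal factor in Theorem~\ref{thm:upper}. The next lemma shows that $\kappa$ controls any change of measure whose log-density is nearly convex and has nearly constant gradient. The use of semiconvexity together with a transport inequality follows Gozlan, Roberto and Samson \cite{GRS}.

\begin{lemma}\label{lem:tilt}
Suppose $C_{LS}(\omega)\le L<\infty$. Let $\phi$ be smooth and bounded with bounded gradient, and suppose $\phi(y)+|y|^2/t$ is convex. Let $\rho\propto e^\phi\omega$ be a probability measure, and put
\[
J_\rho=\int|\nabla\phi|^2\,d\rho,\qquad \theta=\int\nabla\phi\,d\rho,\qquad V_\rho=J_\rho-|\theta|^2 .
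\]
Then, for $0<\alpha\le1$,
\[
D(\rho\|\omega)\le\frac{1+\alpha}2\,\kappa(\omega)J_\rho+\frac8\alpha\Big(L\sqrt{V_\rho J_\rho}+\frac{L^2J_\rho}t\Big).
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be the log-Laplace transform of $\omega$. By the log-Sobolev inequality, $D(\rho\|\omega)$ and $D(\omega_\theta\|\omega)$ are both at most $LJ_\rho/2$. The Otto--Villani theorem \cite{OV,BGL} states that $W_2^2(\cdot,\omega)\le2LD(\cdot\|\omega)$. Hence $W_2(\rho,\omega_\theta)\le2L\sqrt{J_\rho}$.

Take an optimal coupling of $Y\sim\rho$ and $Y'\sim\omega_\theta$. By semiconvexity and Cauchy--Schwarz,
\begin{align*}
\EE\phi(Y')-\EE\phi(Y)&\ge\EE\langle\nabla\phi(Y),Y'-Y\rangle-\EE|Y'-Y|^2/t\\
&\ge\langle\theta,\EE Y'-\EE Y\rangle-\delta,
\end{align*}
where $\delta=2L\sqrt{V_\rho J_\rho}+4L^2J_\rho/t$. The Gibbs variational principle gives
\[
\EE\phi(Y)-D(\rho\|\omega)\ge\EE\phi(Y')-D(\omega_\theta\|\omega).
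\]
Since $\langle\theta,\EE Y'\rangle-D(\omega_\theta\|\omega)=\Lambda(\theta)$, it follows that
\[
\langle\theta,\EE Y\rangle-D(\rho\|\omega)\ge\Lambda(\theta)-\delta .
\]
The same principle gives $(1+\alpha)\langle\theta,\EE Y\rangle-D(\rho\|\omega)\le\Lambda((1+\alpha)\theta)$. Eliminating $\langle\theta,\EE Y\rangle$ between these two inequalities, we get
\[
\frac\alpha{1+\alpha}D(\rho\|\omega)\le\frac{\Lambda((1+\alpha)\theta)}{1+\alpha}-\Lambda(\theta)+\delta .
\]
The derivative of $\lambda\mapsto\Lambda(\lambda\theta)/\lambda$ is $D(\omega_{\lambda\theta}\|\omega)/\lambda^2\le\kappa(\omega)|\theta|^2/2$. The right side is therefore at most $\alpha\kappa(\omega)J_\rho/2+\delta$, which proves the lemma.
\end{proof}

To make $V_\rho$ small we reveal a suitably chosen part of the noise. This pigeonhole step is in the spirit of the pinning lemma of \cite{Mon}.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
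The lower bound is \eqref{eq:kappa}. Write $\kappa=\kappa(\mu)$. If $\Lambda$ is the log-Laplace transform of $\mu$, convexity gives $D(\mu_\theta\|\mu)\le\Lambda(2\theta)-2\Lambda(\theta)\le2|\theta|^2$, so $\kappa\le4$. Set
\[
t=n\eps,\qquad s=C_0(\sqrt d+q(\mu)),\qquad m=\lceil s^{4/5}t^{1/5}\rceil,\qquad N=\lceil n/m\rceil,\qquad \ell=\Big\lfloor\frac t{2s}\Big\rfloor .
\]
The hypotheses give $1\le s\le t/4$ and $t\le n$. Therefore
\begin{equation}\label{eq:params}
s\le m\le2s^{4/5}t^{1/5}\le t,\qquad Nm\le2n,\qquad \frac1N+\frac1\ell\le\frac{5m}t .
\end{equation}

Represent $Y\sim\mu^{*n}*\gamma_t$ as a sum of independent vectors,
\[
Y=U_1+\dots+U_N+Z_1+\dots+Z_\ell+Z' .
\]
Here $U_k\sim\mu^{*m_k}$ with $m_k\le m$ and $\sum_km_k=n$, each $Z_j\sim\gamma_s$, and $Z'\sim\gamma_{t-\ell s}$ has variance at least $t/2$. The law $\omega_k$ of $U_k+Z_j$ satisfies $\kappa(\omega_k)=m_k\kappa+s$. By Theorem~\ref{thm:upper}, it also satisfies $C_{LS}(\omega_k)\le Cm$.

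Let $h$ be smooth, positive, and constant outside a compact set, with $\EE h(Y)=1$. Define $d\widetilde\PP=h(Y)\,d\PP$, and put
\[
M=\nabla\log h(Y),\qquad J=\widetilde\EE|M|^2 .
\]
We will show that
\begin{equation}\label{eq:goal}
2D(\widetilde\PP\|\PP)\le\big(t+n\kappa+Cn(s/t)^{1/5}\big)J .
\end{equation}
Taking $h\propto f^2+\eta$ and letting $\eta\to0$ then bounds $C_{LS}(\mu^{*n}*\gamma_t)$ by the factor in parentheses. Division by $n$ gives the theorem.

For $0\le k\le N$ and $0\le j\le\ell$, let
\[
\cF_{k,j}=\sigma(U_1,\dots,U_k,Z_1,\dots,Z_j),\qquad e_{k,j}=\widetilde\EE\big|\widetilde\EE[M|\cF_{k,j}]\big|^2 .
\]
The numbers $e_{k,j}$ lie in $[0,J]$ and are non-decreasing in each index. The differences $e_{k,j}-e_{k-1,j-1}$, for $1\le k\le N$ and $1\le j\le\ell$, telescope along fewer than $N+\ell$ diagonals. Hence we can fix $j$ such that
\begin{equation}\label{eq:pin}
\sum_{k=1}^N(e_{k,j}-e_{k-1,j-1})\le\Big(1+\frac N\ell\Big)J .
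\end{equation}

Apply the chain rule to $D(\widetilde\PP\|\PP)$, revealing first $(Z_1,\dots,Z_{j-1})$, then $U_1,\dots,U_N$ in order, and then the remaining noise. At each stage the likelihood ratio is a function of the sum of the revealed vectors. By differentiation under the expectation, its logarithmic gradient is the conditional expectation of $M$ under $\widetilde\PP$. The variances at the two Gaussian stages add up to $t$. Gross' inequality and Jensen's inequality thus bound their total contribution by $tJ/2$.

The contribution of $U_k$ is a conditional relative entropy given $\cF_{k-1,j-1}$. It can only increase if $U_k$ is replaced by the pair $(U_k,Z_j)$. The conditional likelihood ratio of this pair depends only on $U_k+Z_j$. So, if $\rho_k$ is the law of $U_k+Z_j$ under $\widetilde\PP$ given $\cF_{k-1,j-1}$, then
\begin{equation}\label{eq:chain}
D(\widetilde\PP\|\PP)\le\frac{tJ}2+\sum_{k=1}^N\widetilde\EE D(\rho_k\|\omega_k).
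\end{equation}

We have $\rho_k\propto e^{\phi_k}\omega_k$, where $e^{\phi_k}$ is an average of translates of $h$. Since $Z'$ has been integrated out, $e^{\phi_k}=P_{t/2}g_k$ for a positive function $g_k$. Thus $\phi_k(y)+|y|^2/t$ is a log-Laplace transform, and is convex. Moreover $\nabla\phi_k(U_k+Z_j)=\widetilde\EE[M|\cF_{k,j}]$. In the notation of Lemma~\ref{lem:tilt}, this gives
\[
\widetilde\EE J_{\rho_k}=e_{k,j}\le J,\qquad \widetilde\EE V_{\rho_k}=e_{k,j}-e_{k-1,j-1}.
\]
By Cauchy--Schwarz, \eqref{eq:pin} and \eqref{eq:params},
\[
\sum_{k=1}^N\widetilde\EE\sqrt{V_{\rho_k}J_{\rho_k}}\le NJ\sqrt{\frac1N+\frac1\ell}\le NJ\sqrt{\frac{5m}t}.
\]
Insert Lemma~\ref{lem:tilt} with $L=Cm$ into \eqref{eq:chain}. Using \eqref{eq:params} and $\kappa\le4$, we obtain
\begin{align*}
2D(\widetilde\PP\|\PP)&\le\bigg(t+(1+\alpha)(n\kappa+Ns)+\frac{CNm}\alpha\sqrt{\frac mt}\bigg)J\\
&\le\bigg(t+n\kappa+Cn\Big(\alpha+\frac sm+\frac1\alpha\sqrt{\frac mt}\Big)\bigg)J .
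\end{align*}
The choice $\alpha=(s/t)^{1/5}$ gives \eqref{eq:goal}.
\end{proof}

\end{document}
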